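# Who Pays for Exploration in Asynchronous Multi-Agent Bandits: Gap-Free *vs.* Gap-Dependent Individual Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $M$ cooperating bandit agents follow an arbitrary unknown activation schedule, known algorithms control only the sum of their regrets. We ask what each agent must pay, and how much of that is due to not knowing the schedule. For gap-free regret with one activation per slot, ignorance costs only a universal constant. An agent with $n_m(t)$ activations by slot $t$ has minimax regret $\Theta(\max_t n_m(t)\min\{1,\sqrt{K/t}\})$, and one algorithm attains this for all agents and schedules at once. For gap-dependent regret, ignorance multiplies the largest individual regret by exactly
$$r_M=\max_{1\le j\le M}\frac{Mj}{M+j(j-1)}\sim\frac{\sqrt M}{2}.$$
This holds over all schedules for two arms, and under a mild regularity condition for more arms. The optimal algorithm charges each newcomer a fixed exploration fee and keeps the group regret asymptotically optimal. Without a known horizon, the factor is at least $M$.

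## 1 INTRODUCTION

In the asynchronous multi-agent multi-armed bandit model (AMA2B) studied by Wang et al. [1], $M$ agents share $K$ arms, and an oblivious adversary decides who is active in each slot. Wang et al. give a fully distributed algorithm and a leader-coordinated one. They evaluate both by group regret and communication.

Group regret does not say who bears the loss. In a clinical trial, a hospital cares about how many of its own patients receive an inferior treatment. Synchronous hospitals can split the exploration evenly. Asynchronous ones do not know who is about to leave, or whether anyone else will join. This leads to our question:

*How small can individual regrets be on a given activation schedule, and how close can agents come without knowing that schedule?*

### 1.1 Overview of Technical Challenges

In the gap-free setting, an agent may be active at many time scales. Adding the best possible worst-case bounds for the separate scales loses a factor $\log T$. We need an algorithm for which no single instance is hard at many scales.

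In the gap-dependent setting, the group must have explored in proportion to $\log t$ by each slot $t$. Exploration can be done early but cannot be postponed. Charging early agents heavily is unfair if many others join. Charging them lightly is unfair if all but one leave.

### 1.2 Contributions

First, for schedules with boundedly many simultaneous activations, we determine each agent's minimax regret up to a constant. The fully distributed algorithm `Shift-Elim` attains it without knowing the schedule or the horizon (§3).

Second, we determine the optimal gap-dependent regret of the worst-off agent on a known schedule. We then show that the optimal competitive ratio on unknown schedules is exactly $r_M$ (§4). For example, $r_2=1$, $r_3=6/5$ and $r_{100}=100/19$. The algorithm `Fee-Relay` comes arbitrarily close with a number of messages independent of $T$, $K$ and the gaps.

Finally, we show that the two guarantees cannot be combined.

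**Table 1.** Individual regret in AMA2B. The benchmarks $\Phi_m$ and $\Psi$ are defined in (1) and (7).

| Criterion | Optimum on a known schedule | Price of an unknown schedule |
|---|---|---|
| Gap-free, every agent, one activation per slot | $\Theta(\Phi_m)$ | $\Theta(1)$ (Thm. 2) |
| Gap-dependent, worst-off agent | $(1+o(1))\Psi$ | exactly $r_M$ (Thms. 5, 6) |
| The same, with $T$ also unknown to the agents | same benchmark | at least $M$ (Thm. 5) |

### 1.3 Related Works

The AMA2B algorithms of [1, 2] bound group regret. Individual regret has been studied for synchronous agents [3–5], where $O(M^{-1}\sum_k\Delta_k^{-1}\log T)$ is attainable. Unequal exploration burdens appear in work on free riding [6] and on groups with different arm sets [7, 8]. We know of no earlier result on the price of an unknown schedule for individual regret.

For one learner, $O(\sqrt{KT})$ regret is classical [9]. Per-round guarantees such as [10] give our gap-free bound up to logarithmic factors, and Theorem 2 removes all of them. Our elimination phase follows Karnin et al. [11] and uses median elimination [12]. We take from Lattimore [13] the idea of tuning confidence to the effective number of arms. His finite-time bounds are the closest precedent for Lemma 1, but his policy needs every reward immediately.

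Liu et al. [14] explore early to save communication among synchronous agents. Estimating first and verifying later is used by Jin et al. [15], among others. `Fee-Relay` uses both ideas.

## 2 MODEL

There are $K\ge2$ Bernoulli arms with means $1>\mu_1>\mu_2\ge\dots\ge\mu_K>0$ and gaps $\Delta_k=\mu_1-\mu_k$. The agents do not know the order of the arms.

A *schedule* $\sigma$, fixed in advance, specifies a nonempty set of active agents for each slot $t\le T$. Each active agent pulls one arm and receives an independent reward. Let $n_m(t)$ count the activations of agent $m$ in slots $1,\dots,t$.

As in [1], agents know the slot index, and any agent may send a message at the end of a slot. A broadcast counts as one message. Counting recipients separately multiplies our message bounds by $M-1$.

**Objective.** The individual regret $R_m$ is the expected sum of the gaps of the arms pulled by agent $m$. The group regret is $\sum_mR_m$. An algorithm is *clairvoyant* if it is given $\sigma$, and *online* otherwise. All our lower bounds allow unlimited communication.

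## 3 FULLY DISTRIBUTED ALGORITHM FOR GAP-FREE REGRET

Hidden constants in this section are universal. The benchmark for agent $m$ is
$$\Phi_m=\max_{t\le T}\ n_m(t)\min\{1,\sqrt{K/t}\}.\tag{1}$$

**Design challenges and key ideas.** Random restart times prevent the schedule from steering expensive pulls to one agent. Between restarts we run an elimination procedure. The error probability of each phase is tied to the fraction of the time budget that the phase uses.

### 3.1 Shift-Elim: A Fully Distributed Bandit Algorithm

We use median elimination, $\mathrm{ME}(S,\varepsilon,\delta)$ [12]. It runs $\lceil\log_2|S|\rceil$ batches. Each batch pulls all remaining arms the same predetermined number of times and keeps the empirically better half, rounding up and breaking ties at random. For $\delta\le1/2$, it makes $O(|S|\varepsilon^{-2}\log(1/\delta))$ pulls. With probability at least $1-\delta$, it returns an arm within $\varepsilon$ of the best in $S$.

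**Algorithm 1: `Pass`$(n)$.** Set $S_1=\{1,\dots,K\}$. In phase $r=1,2,\dots$, put $\varepsilon_r=2^{-r}$ and $\delta_r=|S_r|4^r/n$.

1. If $|S_r|=1$ or $\delta_1+\dots+\delta_r>2^{-10}$, the phase is *final*: pull a uniformly random arm of $S_r$ in every remaining slot.
2. Otherwise let $J=\mathrm{ME}(S_r,\varepsilon_r,\delta_r)$ and $w=\lceil4^r\log(1/\delta_r)\rceil$.
3. Pull $J$ another $w$ times, obtaining the empirical mean $\theta$. Then pull each $k\in S_r$ another $w$ times, obtaining $\hat\mu_k$.
4. Set $S_{r+1}=\{k\in S_r:\hat\mu_k\ge\theta-3\varepsilon_r\}$. If this set is empty, set $S_{r+1}=S_r$.

The pulls within each batch are made in uniformly random order.

`Shift-Elim` draws independent times $s_j$, uniform on $\{2^j,\dots,2^{j+1}-1\}$, for $j\ge0$. It runs a fresh copy of `Pass`$(2^{j+2})$ in slots $s_j,\dots,s_{j+1}-1$. Whoever is active pulls the arm assigned to the slot. After each batch the agents pool their observations, keeping for each slot the reward of the lowest-indexed active agent. All random choices come from one shared seed.

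### 3.2 Theoretical Analysis of Shift-Elim

Let $\rho(n)$ be the expected regret of the first $n$ pulls of `Pass`$(n)$.

**Lemma 1.** *On every instance, $\sum_{j\ge0}2^{-j/2}\rho(2^j)=O(\sqrt K)$.*

Ordinary minimax optimality bounds each term of this series by $O(\sqrt K)$. Lemma 1 gives the same bound for the whole series.

**Theorem 2.**

*(a) On every schedule and instance, `Shift-Elim` has $R_m=O(\Phi_m)$ for all $m$. It sends $O(M\log K\log^2T)$ messages.*

*(b) Fix an agent $m$ and a schedule with at most $D$ active agents per slot. Every clairvoyant algorithm has $R_m\ge\Phi_m/(32\sqrt D)$ on some instance.*

**Regret optimality discussion.** Take $D=1$, the usual convention for fully asynchronous systems [16]. Then an algorithm that knows the schedule and serves only agent $m$ can improve that agent's worst-case regret by at most a constant factor.

An always-active agent gets $O(\sqrt{KT})$. An agent active only in slot $t$ gets the optimal simple regret $O(\sqrt{K/t})$. An agent active in slots $K,4K,9K,\dots$ gets $O(1)$ for every horizon, although its per-slot minimax regrets sum to order $\log(T/K)$.

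#### 3.2.1 Detailed Proof of Theorem 2

**Step 1. Upper bound.** A slot $t\in[2^j,2^{j+1})$ belongs to pass $j$ or pass $j-1$. It occupies any given position in pass $j$ with probability at most $2^{-j}$. The sequence of pulls in a pass is independent of the restart times. Hence the expected gap in slot $t$ is at most
$$e_j=2^{-j}\rho(2^{j+2})+2^{1-j}\rho(2^{j+1}).$$
By (1), agent $m$ has at most $\Phi_m\max\{1,\sqrt{t/K}\}$ activations up to any slot $t$. Lemma 1 now gives
$$R_m\le\Phi_m+\sum_{j:\,2^{j+1}>K}\Phi_m\sqrt{2^{j+1}/K}\;e_j=O(\Phi_m).$$
There are $O(\log T)$ passes. Each has $O(\log T)$ phases, since $\delta_r\ge4^r/n$. Each phase has $O(\log K)$ batches, and each batch costs at most $M$ messages.

**Step 2. Lower bound.** Assume $\Phi_m>0$, let $t$ attain (1), and put $\Delta=\min\{1,\sqrt{K/t}\}/(8\sqrt D)$. Let $P_0$ be the law of the first $t$ slots when all means are $1/2$. Let $P_k$ be the law when arm $k$ is raised by $\Delta$.

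These slots contain at most $Dt$ pulls, and $\mathrm{kl}(\frac12,\frac12+\Delta)\le4\Delta^2$. So $\sum_k\mathrm{KL}(P_0\|P_k)\le4\Delta^2Dt$. Let $F_k$ be the fraction of agent $m$'s first $n_m(t)$ pulls that go to arm $k$. By the inequalities of Pinsker and Jensen,
$$\frac1K\sum_k\mathbb E_kF_k\le\frac1K+\sqrt{2\Delta^2Dt/K}\le\frac34.$$
On one of these $K$ instances, therefore, $R_m\ge n_m(t)\Delta/4$. ∎

#### 3.2.2 Detailed Proof of Lemma 1

Write $\bar\Delta(S)$ for the average gap in $S$. The following fact is proved in Appendix A.

**Lemma 3.** *Give each arm of $S$ an independent empirical mean based on the same number of pulls. Let $S'$ be either (i) the better half, as in $\mathrm{ME}$, or (ii) the set of arms reaching a fixed threshold, conditioned to be nonempty. Then $\mathbb E\bar\Delta(S')\le\bar\Delta(S)$.*

Fix $n$. Let $\tau$ be the final phase, let $\mathcal F_r$ be the history before phase $r$, and put $a_r=\bar\Delta(S_r)$. By Hoeffding's inequality, each estimate in line 3 errs by more than $\varepsilon_r$ with probability at most $\delta_r$.

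An *accident* in phase $r$ is the event that $\theta>\mu_1+\varepsilon_r$ or $\hat\mu_1<\mu_1-\varepsilon_r$. Let $G_r$ be the event that $r\le\tau$ and no earlier phase had an accident. On $G_r$ we have $1\in S_r$.

**Step 1. Charge all regret to phases reached without an accident.** By Lemma 3, $(a_{r\wedge\tau})$ is a supermartingale, and each pull of phase $r$ has expected gap at most $a_r$ given $\mathcal F_r$. The length of phase $r$ is $\mathcal F_r$-measurable, so the phase containing any given pull is a bounded stopping time. On $\{r\le\tau\}$, optional stopping gives
$$\mathbb E[a_\tau\mid\mathcal F_r]\le a_r,\qquad\mathbb E[\text{regret from phase }r\text{ up to pull }n\mid\mathcal F_r]\le na_r.\tag{2}$$

Put $h(\delta)=\min\{\delta^{1/4},\delta^{3/4}\}$. The regret has three sources.

- *A non-final phase $r$ on $G_r$.* It has $O(n\delta_r\log(1/\delta_r))$ pulls, so it costs $O(na_rh(\delta_r))$.
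- *The pulls after a first accident in phase $r$.* The accident has probability at most $2\delta_r$. Condition also on $\theta$ and $\hat\mu_1$, and apply Lemma 3(ii) to $S_r\setminus\{1\}$. The conditional mean of $a_{r+1}$ is at most $\bar\Delta(S_r\setminus\{1\})\le2a_r$. By (2), these pulls cost at most $4n\delta_ra_r$.
- *The final phase on $G_\tau$.* It costs at most $na_\tau$. Either $a_\tau=0$ or $\sum_{r\le\tau}\min\{1,\delta_r\}>2^{-10}$. Hence $\mathbf 1_{G_\tau}a_\tau\le2^{10}\sum_r\mathbf 1_{G_r}h(\delta_r)a_\tau$. By (2), replacing $a_\tau$ by $a_r$ in term $r$ does not decrease its expectation.

Define $\varphi_r(n,s)=(n/s)\,h(s4^r/n)$. Adding the three sources,
$$\rho(n)=O(1)\sum_{r\ge1}\mathbb E\Big[\mathbf 1_{G_r}\,\varphi_r(n,|S_r|)\sum_{k\in S_r}\Delta_k\Big].\tag{3}$$

**Step 2. Near-optimal arms remain numerous.** Fix $r$. Let $H=\{k:\Delta_k\le2^{-r}\}$, $\kappa_r=|H|$ and $Z_p=|S_p\cap H|$.

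Consider a non-final phase $p<r$ on $G_p$, and condition on values of $\theta,\hat\mu_1$ that cause no accident. Arm 1 survives. The other arms of $S_p\cap H$ survive independently, each with probability at least $1-\delta_p$. We also have
$$\mathbb E\frac1{1+\mathrm{Bin}(Z-1,1-\delta)}\le\frac1{Z(1-\delta)}.$$
Therefore $\mathbf 1_{G_p}Z_p^{-1}\prod_{p'<p}(1-\delta_{p'})$, read as zero off $G_p$, is a supermartingale for $p\le r$. On $G_r$ the product is at least $1/2$. With $z=Z_r/\kappa_r$, this gives
$$\mathbb E[\mathbf 1_{G_r}/z]\le2.\tag{4}$$

**Step 3. Poor arms disappear.** For $i\ge1$, let class $i$ consist of the $g_i$ arms with $2^{-i}<\Delta_k\le2^{1-i}$. Consider such an arm $k$ in a non-final phase $p\ge i+3$ on $G_p$, so that $\Delta_k>8\varepsilon_p$.

Suppose $\mathrm{ME}$ succeeds and $\theta,\hat\mu_1,\hat\mu_k$ are all $\varepsilon_p$-accurate. Then arm 1 is kept, and $\hat\mu_k<\mu_1-5\varepsilon_p\le\theta-3\varepsilon_p$, so $k$ is removed. Thus $k$ survives the phase with probability at most $4\delta_p\le2^{-8}$. If $y$ is the fraction of a nonempty class $i$ that lies in $S_r$, then
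$$\mathbb E[\mathbf 1_{G_r}y]\le2^{-8(r-i-3)_+}.\tag{5}$$

**Step 4. Sum over budgets.** We have $|S_r|\ge\max\{yg_i,z\kappa_r\}\ge yz(g_i+\kappa_r)/2$. The function $\varphi_r(n,s)$ decreases in $s$, and $\varphi_r(n,us)\le u^{-3/4}\varphi_r(n,s)$ for $0<u\le1$. So class $i$ contributes at most
$$2^{2-i}g_i\,\varphi_r(n,g_i+\kappa_r)\;\mathbb E[\mathbf 1_{G_r}y^{1/4}z^{-3/4}]$$
to term $r$ of (3). By Hölder's inequality, (4) and (5), the last expectation is at most $2\cdot4^{-(r-i-3)_+}$. This bound does not depend on $n$.

Writing $\delta=s4^r/n$, we have
$$n^{-1/2}\varphi_r(n,s)=2^rs^{-1/2}\min\{\delta^{1/4},\delta^{-1/4}\}.$$
Its sum over $n=1,2,4,\dots$ is $O(2^rs^{-1/2})$. Put $d=r-i$ and note that $2^d4^{-(d-3)_+}\le64\cdot2^{-|d|}$. Then
$$\sum_j2^{-j/2}\rho(2^j)=O(1)\sum_{d\in\mathbb Z}2^{-|d|}\sum_{i\ge\max\{1,1-d\}}\frac{g_i}{\sqrt{g_i+\kappa_{i+d}}}.\tag{6}$$

Fix $d$, and let $p=|d|+1$ and $U_i=g_i+g_{i+p}+g_{i+2p}+\cdots$. Since $g_i+\kappa_{i+d}\ge U_i$, the $i$-th summand is at most $2(\sqrt{U_i}-\sqrt{U_{i+p}})$. Telescoping within each residue class modulo $p$ bounds the inner sum by $2p\sqrt K$. Hence (6) is $O(\sqrt K)$. ∎

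## 4 LEADER-COORDINATED ALGORITHM FOR GAP-DEPENDENT REGRET

Now $M$, $K$ and $\mu$ are fixed and $T\to\infty$. Hidden constants may depend on $M,K,\mu$, but never on the schedule. Algorithms know $T$ unless stated otherwise. Put
$$\ell=\log T,\qquad\lambda=\lceil\ell^{3/2}\rceil,\qquad c=\sum_{k>1}\frac{\Delta_k}{\mathrm{kl}(\mu_k,\mu_1)}.$$
Thus $c\ell$ is the Lai–Robbins group regret. An algorithm is *consistent* if, on every instance, its group regret is at most $T^{o(1)}$ uniformly over schedules.

### 4.1 The Clairvoyant Benchmark and Lower Bounds

With $A$ ranging over nonempty sets of agents, define
$$\Psi(\sigma)=\max_{t\le T}\ \max_{A}\ \frac{c\log t-\Delta_K\sum_{m\notin A}n_m(t)}{|A|}.\tag{7}$$
The numerator is the regret due by slot $t$, less the most that agents outside $A$ could have absorbed. Note that $c\ell/M\le\Psi\le c\ell$.

**Lemma 4.** *For every consistent clairvoyant algorithm, the group regret in the first $t$ slots is at least $c\log t-o(\ell)$, uniformly in $t\le T$. Consequently $\max_mR_m\ge\Psi-o(\ell)$.*

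*Proof.* Fix $\eta>0$ and $k>1$, and obtain $\mu'$ by raising $\mu_k$ to some $\mu_k'\in(\mu_1,1)$. Among the pulls in the first $t$ slots, let $N_k$ be the number and $F$ the fraction that go to arm $k$. The chain rule and data processing, as in [17], give
$$\mathbb E_\mu[N_k]\,\mathrm{kl}(\mu_k,\mu_k')\ge\mathrm{kl}(\mathbb E_\mu F,\mathbb E_{\mu'}F)\ge(1-\mathbb E_\mu F)\log\frac1{1-\mathbb E_{\mu'}F}-\log2.$$
By consistency, both $\mathbb E_\mu F$ and $1-\mathbb E_{\mu'}F$ are at most $T^{o(1)}/t$. For $t\ge T^\eta$, the right side is therefore at least $\log t-o(\ell)$. For smaller $t$, we have $c\log t\le\eta c\ell$.

Sum over $k$ with weights $\Delta_k$, then let $\mu_k'\downarrow\mu_1$ and $\eta\downarrow0$. This proves the first claim. The second follows because each pull costs at most $\Delta_K$. ∎

Call a schedule *regular* if every agent first activated in a slot $t\le T/\ell^2$ has $\lambda$ activations by slot $t\ell^2$. Nothing is required of the agent afterwards. For large $T$, synchronous and round-robin schedules are regular. So is any schedule in which each agent's first visit lasts $\lambda$ consecutive slots.

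The *admissible* schedules are all schedules if $K=2$, and the regular ones if $K\ge3$. Theorem 6 will show that $\Psi$ is attainable on admissible schedules. We therefore define the *competitive ratio* on $\mu$ as
$$\limsup_{T\to\infty}\ \sup_{\sigma\text{ admissible}}\ \frac{\max_mR_m}{\Psi(\sigma)}.$$

**Theorem 5.** *On every instance, every consistent online algorithm has competitive ratio at least $r_M$. The ratio is at least $M$ if the algorithm does not know $T$, or if it guarantees $R_m=O(\Phi_m)$ for all agents and schedules.*

*Proof.* Let $\sigma_j$ give $\lambda$ consecutive slots to each of agents $1,\dots,j-1$ in turn, and all remaining slots to agent $j$. For large $T$ it is regular.

We claim that $\Psi(\sigma_j)=c\ell/j$ for large $T$. Terms of (7) with $t<j\lambda$ are at most $o(\ell)$. For $t\ge j\lambda$, omitting any of the first $j$ agents from $A$ makes the numerator negative. So the maximum is at $t=T$ and $A=\{1,\dots,j\}$.

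Suppose the ratio is $\gamma<\infty$. Agents $1,\dots,j-1$ act only in a prefix shared by $\sigma_j$ and $\sigma_M$. Their regrets are therefore the same on both schedules, and each is at most $(\gamma/M+o(1))c\ell$. On $\sigma_j$, agent $j$ has regret at most $(\gamma/j+o(1))c\ell$. Lemma 4 at $t=T$ yields
$$\gamma\Big(\frac{j-1}M+\frac1j\Big)\ge1\qquad(1\le j\le M).\tag{8}$$
The smallest $\gamma$ satisfying (8) is $r_M$.

For the second claim, consider the first $M-1$ agents on $\sigma_M$. If $T$ is unknown, consistency at horizon $M\lambda$ bounds their regret by $\lambda^{o(1)}$. If $R_m=O(\Phi_m)$, their regret is $O(\sqrt\lambda)$. Both bounds are $o(\ell)$, so agent $M$ pays at least $(1-o(1))c\ell$. ∎

Exploring too early is equally unfair. An algorithm that finishes exploring within $O(\log T)$ slots, as successive elimination does, charges essentially everything to agent 1 on $\sigma_M$.

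### 4.2 Fee-Relay: A Leader Relay with an Entry Fee

We divide the exploration into $q$ equal *bundles*. An agent acts as a leader while it works on a bundle, and as a follower otherwise. Several agents may lead at once. Each newcomer leads for a fraction $a$ of the bundles, and leads again only if the group falls behind.

**Algorithm 2: `Fee-Relay`$(a,q)$.** Put $f=\lceil aq\rceil$ and $\zeta=\ell^{-1/8}$.

1. **Warm-up.** Each agent cycles through the arms. The first to collect $\lceil\sqrt\ell\rceil$ samples of every arm broadcasts its empirical means $\tilde\mu$, which ends the warm-up for everyone. Let $b$ maximize $\tilde\mu$, and set $u_k=\tilde\mu_k+\zeta$ and $v=\tilde\mu_b-2\zeta$. Abort if $u_k+\zeta>v$ for some $k\ne b$.
2. **Bundles.** A bundle consists of $\lceil\ell/(q\,\mathrm{kl}(u_k,v))\rceil$ pulls of each arm $k\ne b$, all made by one agent. It *passes* if each such arm has empirical mean at most $u_k$ within the bundle. An agent that completes a bundle broadcasts the outcome.
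3. **Relay rule.** Let $Q$ be the number of bundles completed before slot $t$. An active agent makes the next pull of its own bundle if $Q<q$ and either it has completed fewer than $f$ bundles or $t>T^{Q/q}$. Otherwise it pulls $b$.
4. **Test of $b$.** The first agent to make $\lceil\ell/\zeta^2\rceil$ pulls of $b$ after the warm-up broadcasts whether their mean is at least $v+\zeta$. The test passes if it is.
5. **Abort.** Abort if a bundle or the test fails. After any abort, each agent silently runs its own UCB1, which has regret $O(\ell)$ [18].

If several agents are first in line 1 or line 4, the report of the lowest-indexed one is used.

### 4.3 Theoretical Analysis of Fee-Relay

**Theorem 6.** *Let $a\in(0,1]$, and let $q\le\log\ell$ be a positive integer. On every schedule, `Fee-Relay` sends at most $q+3M$ messages and has group regret at most $(1+M/q+o(1))c\ell$. On admissible schedules,*
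$$\max_mR_m\le\Big(\frac{M+1}q+o(1)\Big)c\ell+\begin{cases}\Psi,&\text{if }a=\Psi/(c\ell),\\ r_M\Psi,&\text{if }a=r_M/M.\end{cases}$$

**Regret optimality discussion.** Let $q\to\infty$ arbitrarily slowly. The algorithm is consistent for every choice of $a$, so the first case and Lemma 4 identify $\Psi$ as the clairvoyant optimum. The second choice of $a$ depends only on $M$. It has competitive ratio exactly $r_M$ on every instance, together with the optimal group regret. The optimal fee is thus about $1/(2\sqrt M)$ of the total exploration.

**Communication costs discussion.** For fixed $q$, the ratio is at most $r_M+M(M+1)/q$. The message bound holds on every sample path and does not depend on the horizon or the instance.

#### 4.3.1 Detailed Proof of Theorem 6

Fix the schedule. It determines which agent ends the warm-up. Given $\tilde\mu$ with no abort in line 1, define the *plan* to be the execution in which all bundles and the test pass. The plan is deterministic, and the algorithm follows it until an abort.

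Bundles are worked on only while $Q<q$, and each agent has at most one unfinished bundle. So at most $q+M$ bundles are started. Lines 1 and 4 send at most $M$ messages each, which proves the message bound. By Pinsker's inequality, $\mathrm{kl}(u_k,v)\ge2\zeta^2$. Hence all bundles together contain $O(\ell^{5/4})$ pulls.

**Step 1. An inaccurate warm-up is negligible.** Let $E$ be the event that $|\tilde\mu_k-\mu_k|\le\zeta/2$ for all $k$. Then $\mathbb P(E^c)\le2Ke^{-\ell^{1/4}/2}$. It suffices to show that the expected regret given any $\tilde\mu$ is $O(\ell^{5/4})$. Only the pulls of a suboptimal $b$ need an argument.

If $\mu_b\le v$, then $O(\ell^{5/4})$ such pulls precede the test in line 4. That test passes with probability at most $T^{-2}$.

If $\mu_b>v$, then $\mu_1>v>u_1$. By the Chernoff bound, each bundle passes with probability at most $T^{-1/q}$, independently of the others. The plan pulls $b$ in slot $t$ only if $t\le T^{Q/q}$. Such a slot is reached without an abort with probability at most $T^{-Q/q}\le1/t$. So the expected number of these pulls is $O(\ell)$.

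**Step 2. Reduce regret to counting bundles.** On $E$ and for large $T$, we have $b=1$ and line 1 does not abort. Each later comparison has margin at least $\zeta/2$ and uses $\Omega(\ell/q)$ samples. An abort therefore has probability $O(q)e^{-\Omega(\ell^{3/4}/q)}=o(1)$ and contributes $o(\ell)$ regret.

The warm-up costs $O(\sqrt\ell)$. By continuity of $\mathrm{kl}$, each bundle costs $(1+o(1))c\ell/q$. This proves the group bound. It remains to bound, uniformly on $E$, the number $y$ of bundles that agent $m$ starts in the plan.

**Step 3. Bound the load of one agent.** If $y\le f$, then $y/q\le a+1/q$. Otherwise, let $t$ be the slot in which $m$ starts its last bundle. In that slot, $1\le Q<q$ and $t>T^{Q/q}$.

Let $A$ be the set of agents that completed at least $f$ bundles before slot $t$, and put $j=|A|$. Note that $m\in A$. Let $Q_A\le Q$ be the number of bundles these agents completed before slot $t$. Then
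$$y-1\le Q_A-(j-1)f.\tag{9}$$
Agents outside $A$ have spent every activation between the warm-up and slot $t$ on bundles. We use this to bound $\Psi$ from below in the two admissible cases.

- *Regular schedules.* Each agent outside $A$ has $O(\ell^{5/4})<\lambda$ activations before slot $t$. By regularity, none of them was active by slot $t'=\lfloor T^{Q/q}/\ell^2\rfloor$. Using $(t',A)$ in (7) gives $j\Psi\ge Qc\ell/q-o(\ell)$.
- *Two arms.* Each bundle pull costs exactly $\Delta_K$, and agents outside $A$ have started at most $Q-Q_A+M$ bundles. Hence $\Delta_K\sum_{i\notin A}n_i(t-1)\le(Q-Q_A+M)c\ell/q+o(\ell)$. Using $(t-1,A)$ in (7) gives $j\Psi\ge(Q_A-M)c\ell/q-o(\ell)$.

Put $\psi=\Psi/(c\ell)$. In both cases $Q_A/q\le\min\{1,j\psi\}+M/q+o(1)$. Combining this with (9),
$$\frac yq\le\max\Big\{a,\ \max_{1\le j\le M}\big(\min\{1,j\psi\}-(j-1)a\big)\Big\}+\frac{M+1}q+o(1).\tag{10}$$

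**Step 4. Choose the fee.** If $a=\psi$, the maximum in (10) equals $\psi$.

If $a=r_M/M$, then $a\le r_M\psi$ because $\psi\ge1/M$. Since $r_M$ satisfies (8), we also have $1-(j-1)a\le r_M/j$. For $x=\min\{1,j\psi\}$, it follows that
$$x-(j-1)a\le x\big(1-(j-1)a\big)\le xr_M/j\le r_M\psi.$$
So the maximum in (10) is at most $r_M\psi$. ∎

## 5 CONCLUSION AND FUTURE DIRECTIONS

The cost of an unknown schedule depends on how regret is measured. With one activation per slot, all agents can attain their own minimax rates simultaneously. On a fixed instance, the worst-off agent loses a factor of exactly $r_M\sim\sqrt M/2$. Insisting on the first guarantee raises that factor to at least $M$.

Two cases remain open. With many simultaneous activations, the bounds of Theorem 2 differ by a factor of order $\sqrt D$. With three or more arms and irregular schedules, the lower bound $r_M$ still holds, but we do not know the optimal ratio. There it also matters which arms a short-lived agent explores.

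## REFERENCES

[1] X. Wang, Y.-Z. J. Chen, X. Liu, L. Yang, M. Hajiesmaili, D. Towsley, J. C. S. Lui. Asynchronous multi-agent bandits: Fully distributed vs. leader-coordinated algorithms. *Proc. ACM Meas. Anal. Comput. Syst.* 9(1), 2025.

[2] Y.-Z. J. Chen et al. On-demand communication for asynchronous multi-agent bandits. *AISTATS*, 2023.

[3] X. Wang et al. Achieving near-optimal individual regret & low communications in multi-agent bandits. *ICLR*, 2023.

[4] L. Yang et al. Cooperative multi-agent bandits: Distributed algorithms with optimal individual regret and constant communication costs. arXiv:2308.04314.

[5] I. Barnea, T. Lancewicki, Y. Mansour. Individual regret in cooperative stochastic multi-armed bandits. arXiv:2411.06501.

[6] C. Jung, S. Kannan, N. Lutz. Quantifying the burden of exploration and the unfairness of free riding. *SODA*, 2020.

[7] J. Baek, V. Farias. Fair exploration via axiomatic bargaining. *NeurIPS*, 2021.

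[8] M. Blanchard, V. Goyal. Collaborative min-max regret in grouped multi-armed bandits. Preprint, 2025.

[9] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[10] J. Liu, Y. Li, R. Wang, L. F. Yang. Uniform last-iterate guarantee for bandits and reinforcement learning. *NeurIPS*, 2024.

[11] Z. Karnin, T. Koren, O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.

[12] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7, 2006.

[13] T. Lattimore. Refining the confidence level for optimistic bandit strategies. *JMLR* 19, 2018.

[14] S. Liu, C. Chen, Z. Zhang. Regret vs. communication: Distributed stochastic multi-armed bandits and beyond. arXiv:1504.03509.

[15] T. Jin, P. Xu, X. Xiao, Q. Gu. Double explore-then-commit: Asymptotic optimality and beyond. arXiv:2002.09174.

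[16] J. He, T. Wang, Y. Min, Q. Gu. A simple and provably efficient algorithm for asynchronous federated contextual linear bandits. *NeurIPS*, 2022.

[17] A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Math. Oper. Res.* 44(2), 2019.

[18] P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47, 2002.

## A DEFERRED PROOF OF LEMMA 3

Fix $s\ge1$ and let $\pi_k=\mathbb P(k\in S',\,|S'|=s)$, computed before any conditioning. We claim that $\mu_k\ge\mu_{k'}$ implies $\pi_k\ge\pi_{k'}$.

In case (i), monotone coupling shows that $\pi_k$ is nondecreasing in $\mu_k$ and nonincreasing in $\mu_{k'}$. Exchanging these two means turns $\pi_k$ into $\pi_{k'}$, which gives the claim.

In case (ii), let $p_k\ge p_{k'}$ be the probabilities that the two arms reach the threshold. Then $\pi_k-\pi_{k'}$ equals $p_k-p_{k'}$ times the probability that exactly $s-1$ of the other arms reach it.

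Chebyshev's sum inequality now gives
$$\sum_k\pi_k\Delta_k\le\bar\Delta(S)\sum_k\pi_k=\bar\Delta(S)\,s\,\mathbb P(|S'|=s).$$
Dividing by $s$ and summing over $s\ge1$ proves the lemma. ∎
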